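# Sharp Outlier Bounds for Level-1 Preconditioners of Toeplitz-Block Least Squares Problems with Nonvanishing Generating Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider least squares problems whose matrix $T$ is a stack of $m$-by-$m$ block-Toeplitz matrices with $n$-by-$n$ Toeplitz blocks. For absolutely summable entries, Chan, Nagy and Plemmons proved that their Level-1 preconditioner leaves $O(m)$ outlying singular values if one generating function is positive. We show that "positive" cannot be replaced by "nonvanishing". For one fixed nonvanishing function, $T$ has condition number $O(m^2)$, but every preconditioner whose blocks are diagonalized by a common unitary matrix leaves more than $n/16$ outliers once $m\ge C\log^2 n$.

We then find the bound that replaces $O(m)$. Suppose that the generating functions have no common zero, that their coefficients decay like $\exp(-\gamma|\nu|^\theta)$ within the blocks, and that $\sigma_{\min}(T)\ge e^{-L}$. An FFT-based Level-1 preconditioner then leaves
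$$O\big(m+\min\{n,\ m^{\max(0,\,1-1/\theta)}L^{1/\theta}\}\big)$$
outliers. For odd $m\ge3$ and a small cluster radius, regularized deblurring examples show that this order is optimal over all unitary transforms. For algebraic decay we obtain the optimal order among circulant-block preconditioners.

**Key Words.** Least squares, Toeplitz-block matrix, Level-1 preconditioner, singular value clustering, lower bounds, regularization.

**AMS(MOS) Subject Classifications.** 65F08, 65F10, 15B05.

## 1 Introduction

This paper determines how well a 2-D Toeplitz least squares problem can be preconditioned by a transform applied in only one direction. Quality is measured by the number of singular values left outside the cluster at one.

Let $f(z,w)=\sum t_{\alpha,\nu}z^\alpha w^\nu$ for $|z|=|w|=1$, with $\|f\|_W\equiv\sum|t_{\alpha,\nu}|<\infty$. Let $S_n$ be the $n$-by-$n$ down-shift matrix, and read its negative powers as powers of $S_n^*$. Then
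$$T(f)=\sum_{\alpha,\nu}t_{\alpha,\nu}\,S_m^\alpha\otimes S_n^\nu$$
is block-Toeplitz with Toeplitz blocks (BTTB), and $\|T(f)\|\le\|f\|_W$. Unmarked norms are 2-norms, and indices start at zero. We study
$$\min\|b-Tx\|,\qquad T=\begin{bmatrix}T(f^{(1)})\\ \vdots\\ T(f^{(k)})\\ \mu I\end{bmatrix},\tag{1}$$
where $\mu\ge0$ is a Tikhonov parameter and $T$ has full column rank. Given a nonsingular preconditioner $R$ and $0<\epsilon<1$, an *outlier* is a singular value of $TR^{-1}$ outside $(1-\epsilon,1+\epsilon)$.

Chan, Nagy and Plemmons [3] analyzed two preconditioners for (1), related to those of [2, 5] for square systems. Their Level-2 preconditioner is circulant in both directions. It leaves $O(m)+O(n)$ outliers if some $f^{(i)}$ has no zeros [3, Theorem 2]. Their Level-1 preconditioner replaces each $n$-by-$n$ block by its T. Chan circulant [4] and treats the other direction exactly. It leaves only $O(m)$ outliers, provided that some $f^{(i)}$ is positive [3, Theorem 3].

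Positivity is used there to bound $\|R^{-1}\|$, and the block shift is given as an example in which $R$ is singular. That example leaves open whether the $O(m)$ bound holds when $R$ is nonsingular, or whether a different Level-1 construction would restore it.

We say that $R$ is of *Level-1 type* if one unitary matrix $U$ diagonalizes all the $n$-by-$n$ blocks of $R^*R$. Both $U$ and the diagonal entries may depend on $T$ in any way. This covers the Fourier, sine, cosine and Hartley transforms. When $U$ is the Fourier matrix, we call $R$ a *circulant-block preconditioner*.

We show that no preconditioner of Level-1 type restores the $O(m)$ bound for all nonvanishing functions (Theorem 2). The correct bound depends on the conditioning of $T$ and on the tail
$$\tau(d)=\sum_{i=1}^k\sum_\alpha\sum_{|\nu|>d}|t^{(i)}_{\alpha,\nu}|.$$
Let $0<\sigma\le\min\{\sigma_{\min}(T),1/2\}$, put $L=\log(1/\sigma)$, and define $\Lambda$ by Table 1.

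| Class | Tail $\tau(d)$ | $\Lambda$ | Outlier bound from truncation alone |
|---|---|---|---|
| $\mathcal P_s$, $s>0$ | $O(d^{-s})$ | $\sigma^{-1/s}$ | $O(m\sigma^{-1/s})$ |
| $\mathcal E_\theta$, $0<\theta\le1$ | $O(e^{-\gamma d^\theta})$ for some $\gamma>0$ | $L^{1/\theta}$ | $O(mL^{1/\theta})$ |
| $\mathcal E_\theta$, $\theta>1$ | $O(e^{-\gamma d^\theta})$ for some $\gamma>0$ | $m^{1-1/\theta}L^{1/\theta}$ | $O(mL^{1/\theta})$ |
| banded blocks | zero for large $d$ | $0$ | $O(m)$ |

*Table 1. Decay classes.*

If the $f^{(i)}$ have no common zero, an explicit circulant-block preconditioner leaves
$$O\big(m+\min\{n,\Lambda\}\big)\tag{2}$$
outliers (Theorem 1). In each class $\mathcal P_s$ and $\mathcal E_\theta$, one fixed blur makes this order necessary for small $\epsilon$, all odd $m\ge3$, all $n\ge2$ and all $0<\mu\le1/2$ (Theorem 3). This lower bound holds for all preconditioners of Level-1 type in $\mathcal E_\theta$, and for all circulant-block preconditioners in $\mathcal P_s$. For Gaussian tails, for example, the optimal order is $m+\min\{n,\sqrt{m\log(1/\mu)}\}$.

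The closest earlier upper bound that we know is Tyrtyshnikov's analysis of 1-D circulant preconditioners with unbounded inverses [13]. He balances the smoothness of the generating function against the growth of the inverse, and shows that T. Chan's averaging can be harmful. Applied block by block, this truncation argument gives the last column of Table 1. In (2), the factor $m$ in that column is removed or reduced. Potts and Steidl [9] studied Level-1 preconditioners for Hermitian BTTB systems.

The closest lower bounds are those of Serra Capizzano and Tyrtyshnikov [10, 11], who ruled out proper clustering by multilevel circulants and other unitary algebras. See also Noutsos, Serra Capizzano and Vassalos [8], and the recent paper [6] on Cauchy-like transforms. The bounds in [10, 11] concern preconditioners that are diagonalized completely. A preconditioner of Level-1 type contains $n$ arbitrary positive definite matrices of order $m$, and by [3] it escapes any lower bound growing with $n$ in the positive case. A different obstruction is therefore needed.

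We construct the preconditioner in §2 and prove (2) in §3. The lower bound technique and the counterexample are in §4. Sharpness for regularized problems is proved in §5, and §6 contains final comments.

## 2 Construction of the Preconditioner

Let $Z$ be the cyclic down-shift of order $n$. The T. Chan approximation replaces $S_n^\nu$ by $(1-|\nu|/n)Z^\nu$. We replace it by $Z^\nu$, as in R. Chan's 1-D preconditioner [1]. Thus
$$\tilde T(f)=\sum_\alpha\sum_{|\nu|<n}t_{\alpha,\nu}\,S_m^\alpha\otimes Z^\nu .$$
Let $\tilde T$ be the stack of the matrices $\tilde T(f^{(i)})$ and $\mu I$, and define $R$ by
$$R^*R=\tilde T^*\tilde T+(\epsilon\sigma/4)^2I.\tag{3}$$
If $0<\mu\le1/2$, one may always take $\sigma=\mu$. Write $Z=F^*\operatorname{diag}(w_0,\dots,w_{n-1})F$, where $F$ is the unitary Fourier matrix.

**Algorithm 1. Construction of $R$.**

1. For all $i$ and $j$, compute by FFTs the $m$-by-$m$ Toeplitz matrices $G_{ij}=\sum_\alpha\sum_{|\nu|<n}t^{(i)}_{\alpha,\nu}w_j^\nu S_m^\alpha$.
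2. For each $j$, compute the Cholesky factor $R_j$ of $\sum_iG_{ij}^*G_{ij}+(\mu^2+\epsilon^2\sigma^2/16)I$.
3. Keep $R=(I\otimes F)^*\big(\sum_jR_j\otimes e_je_j^*\big)(I\otimes F)$ in factored form.

As with the Level-1 preconditioner of [3], the construction needs $n$ factorizations of order $m$. A solve with $R$ costs $O(mn\log n+m^2n)$ operations.

## 3 Clustering Analysis

In this section the $f^{(i)}$ have absolutely summable coefficients and no common zero on $|z|=|w|=1$. Constants may depend on these functions and on $\epsilon$, but not on $m$, $n$, $\mu$ or $\sigma$.

We view $u\in\mathbb C^{mn}$ as an image with rows $u_0,\dots,u_{m-1}\in\mathbb C^n$. We also identify it with the $\mathbb C^m$-valued polynomial in $w$ whose coefficients are its columns, so that $\|u\|$ is its $L^2$ norm on the unit circle. Put
$$f_m(w)=\sum t_{\alpha,\nu}w^\nu S_m^\alpha,$$
and let $\mathcal F(w)$ be the stack of the $f^{(i)}_m(w)$. Then $T(f)u$ consists of the coefficients of $w^0,\dots,w^{n-1}$ in $f_mu$. The degree of a Laurent polynomial means the largest absolute value of an exponent.

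By Wiener's lemma, the functions $\overline{f^{(i)}}/\sum_j|f^{(j)}|^2$ have absolutely summable coefficients. Truncating them gives Laurent polynomials $g^{(i)}$, of degree at most $r$ in each variable, such that
$$h\equiv1-\sum_ig^{(i)}f^{(i)}\quad\text{satisfies}\quad\|h\|_W\le1/4 .$$
Let $\mathcal I=\{\alpha:r\le\alpha<m-r\}$, and let $\mathcal B$ contain the remaining row indices, of which there are at most $2r$. Let $H_1(w)$ and $H_2(w)$ be the $\mathcal I\times\mathcal I$ and $\mathcal I\times\mathcal B$ submatrices of $h_m(w)$. Set
$$\Phi=(I-H_1)^{-1}H_2 .$$
On the unit circle, $\|\Phi\|\le1/3$. If $\mathcal I$ is empty, the assertions about $\Phi$ below are vacuous.

The first lemma shows that a near-null vector is almost determined by its rows in $\mathcal B$.

**Lemma 1** *There is a constant $C_0$ such that $\|u_{\mathcal I}-\Phi u_{\mathcal B}\|\le C_0\|\mathcal Fu\|$ for all $u$.*

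**Proof:** The matrix $g^{(i)}_m$ has half-bandwidth at most $r$. Hence the rows of $g^{(i)}_mf^{(i)}_m$ indexed by $\mathcal I$ agree with those of $(g^{(i)}f^{(i)})_m$. It follows that
$$\Big(\sum_ig^{(i)}_mf^{(i)}_mu\Big)_{\mathcal I}=(I-H_1)u_{\mathcal I}-H_2u_{\mathcal B}.$$
Multiply by $(I-H_1)^{-1}$ and take $C_0=\frac43\sum_i\|g^{(i)}\|_W$. □

Next we approximate $\Phi$. Polynomials suffice except for faster than exponential decay, where we use rational functions. Rational approximation was applied to 1-D circulant preconditioning by Trefethen [12].

**Lemma 2** *There are an integer $D$, a matrix Laurent polynomial $P$, and a scalar Laurent polynomial $q$ with no zeros on $|w|=1$, both of degree at most $D$, such that*
$$\max_{|w|=1}\|\Phi-P/q\|\le\sigma,\qquad\tau(D)\le\epsilon\sigma/16.\tag{4}$$
*For given $\sigma$, one can choose $D$ independent of $m$. In each class of Table 1, one can choose $D=O(m+\Lambda)$.*

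**Proof:** The second inequality can be met by increasing $D$ within the stated bounds, so we consider the first.

Let $\hat h_\nu$ be the sum over $\alpha$ of the absolute values of the coefficients of $z^\alpha w^\nu$ in $h$. Then $\sum\hat h_\nu\le1/4$. For $d\ge r$ we have $\sum_{|\nu|>d}\hat h_\nu=O(\tau(d-r))$, so $\hat h$ lies in the same decay class as the $f^{(i)}$.

Since $\Phi=\sum_{j\ge1}H_1^{j-1}H_2$, the norms of its Fourier coefficients are bounded by the sequence $\sum_{j\ge1}\hat h^{*j}$ of summed convolution powers. This sequence is summable and independent of $m$. Taking $q=1$ and truncating $\Phi$ proves the first assertion.

*Class $\mathcal P_s$.* If a sum of $j$ integers exceeds $D$ in absolute value, then one of them exceeds $D/j$ in absolute value. The truncation error is therefore at most
$$\sum_{j\ge1}j\,4^{1-j}\sum_{|\nu|>D/j}\hat h_\nu=O\Big(D^{-s}\sum_{j\ge1}j^{1+s}4^{-j}\Big)=O(D^{-s}).$$

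*Class $\mathcal E_\theta$, $\theta\le1$.* By dominated convergence, there is a $\gamma'>0$ with
$$\sum_\nu\hat h_\nu e^{\gamma'|\nu|^\theta}\le1/2.\tag{5}$$
This weight is submultiplicative. Hence $\sum_j\hat h^{*j}$ has weighted sum at most one, and the truncation error is at most $e^{-\gamma'D^\theta}$.

*Class $\mathcal E_\theta$, $\theta>1$.* Write $\Phi=P_0/q_0$, where
$$q_0=\det(I-H_1),\qquad P_0=\operatorname{adj}(I-H_1)H_2 .$$
Let $\theta'=\theta/(\theta-1)$. Inequality (5) still holds, and Young's inequality gives $t|\nu|\le\gamma'|\nu|^\theta+O(t^{\theta'})$. Thus $H_1$ and $H_2$ are analytic for $w\ne0$. Moreover, there is a constant $C_1$ such that, for $t\ge1$,
$$\|I-H_1(w)\|,\ \|H_2(w)\|\le e^{C_1t^{\theta'}}\qquad\text{when }e^{-t}\le|w|\le e^t.$$
On this annulus, $|q_0|$ and $\|P_0\|$ are at most $e^{C_1mt^{\theta'}}$.

Let $q$ and $P$ be their truncations to degree $D$. By Cauchy's estimates, both truncation errors on the unit circle are at most $2e^{C_1mt^{\theta'}-tD}$. Choose
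$$t^{\theta'}=1+L/m,\qquad D=\lceil(C_1+3)mt^{\theta'-1}\rceil=O\big(m(1+L/m)^{1/\theta}\big)=O(m+\Lambda).$$
The errors are then at most $2e^{-3(m+L)}$. On the unit circle $|q_0|\ge(3/4)^m$, so $|q|\ge e^{-m}$. Therefore
$$\Big\|\Phi-\frac Pq\Big\|=\frac{\|(q-q_0)\Phi+P_0-P\|}{|q|}\le\tfrac83e^{-2m-3L}\le\sigma .$$

*Banded blocks.* Here $P_0$ and $q_0$ are already Laurent polynomials of degree $O(m)$. □

**Lemma 3** *With $D$ as in Lemma 2, there is a subspace of codimension $O(m+\min\{n,D\})$ on which*
$$\|(T-\tilde T)u\|\le\frac\epsilon4\|Tu\|.$$

**Proof:** Let $\Pi_d$ retain the columns $j\in\{0,\dots,n-1\}$ with $j<d$ or $j\ge n-d$. Define
$$\xi(u)=\sum_{i,\alpha,\nu}|t^{(i)}_{\alpha,\nu}|\,\|\Pi_{|\nu|}u\|.$$
A shift by $\nu$ moves only entries of $\Pi_{|\nu|}u$ across an end of the image. Hence
$$\|(T-\tilde T)u\|\le\xi(u),\qquad\|\mathcal Fu\|\le\|Tu\|+\xi(u).\tag{6}$$

Fix $d_0$ with $(C_0+1)\tau(d_0)\le\epsilon/16$. Consider the subspace of those $u$ for which

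- $\Pi_{d_0}u=0$, and
- $u_{\mathcal B}=qv$ for some vector polynomial $v$ with exponents in $[2D,n-2D)$.

If $n\le4D$, the second condition means $u_{\mathcal B}=0$. Multiplication by $q$ is injective, so the codimension is at most $2d_0m+2r\min\{n,4D\}$.

For such $u$, both $qv$ and $Pv$ have exponents in $[D,n-D)$, and so both are annihilated by $\Pi_D$. Since $Pv=(P/q)u_{\mathcal B}$ and $\sigma\|u\|\le\|Tu\|$, Lemma 1, (4) and (6) give
$$\|\Pi_Du\|\le\|u_{\mathcal I}-Pv\|\le C_0\|\mathcal Fu\|+\sigma\|u\|\le(C_0+1)\|Tu\|+C_0\xi(u).$$
Consequently,
$$\xi(u)\le\tau(d_0)\|\Pi_Du\|+\tau(D)\|u\|\le\frac\epsilon8\|Tu\|+\frac12\xi(u).$$
Thus $\xi(u)\le\frac\epsilon4\|Tu\|$, and (6) completes the proof. □

**Theorem 1** *Let the $f^{(i)}$ have absolutely summable coefficients and no common zero, and let $0<\sigma\le\min\{\sigma_{\min}(T),1/2\}$. Then the preconditioner (3) leaves $O(m+n)$ outliers. In each class of Table 1 it leaves $O(m+\min\{n,\Lambda\})$ outliers. The constants depend only on the $f^{(i)}$, the class and $\epsilon$.*

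**Proof:** On the subspace of Lemma 3,
$$(1-\epsilon/4)\|Tu\|\le\|\tilde Tu\|\le\|Ru\|\le\|\tilde Tu\|+\frac{\epsilon\sigma}4\|u\|\le(1+\epsilon/2)\|Tu\|.$$
Hence $\|Tu\|/\|Ru\|\in(1-\epsilon,1+\epsilon)$ for its nonzero vectors. By the Courant–Fischer theorem, the number of outliers is at most twice its codimension. Now apply Lemma 2. □

The same proof gives the following extensions of the $O(m)$ bound.

**Corollary 1** *Under the hypotheses of Theorem 1, the preconditioner (3) leaves $O(m)$ outliers in each of the following cases:*

1. *$\sigma$ is bounded away from zero;*
2. *the class is $\mathcal P_s$ and $1/\sigma=O(m^s)$;*
3. *the class is $\mathcal E_\theta$ and $L=O(m^{\min(\theta,1)})$;*
4. *the blocks are banded.*

## 4 Lower Bounds

All our examples are perturbations of a block shift. We take $k=1$ and
$$f=z^{-1}\phi,\qquad\phi=1+\sum_{\alpha\ge1}\phi_\alpha(w)z^\alpha,\qquad\|\phi-1\|_W\le1/2,\tag{7}$$
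where each $\phi_\alpha$ contains only nonnegative powers of $w$. In particular, $|f|\ge1/2$. Write
$$1/\phi=\sum_{\alpha\ge0}\psi_\alpha(w)z^\alpha,\qquad K_\alpha=\psi_\alpha(S_n),\qquad Kx=(K_0x,\dots,K_{m-1}x).$$
Then $K_0=I$ and $\|K\|\le2$. Comparing coefficients in $\phi\cdot(1/\phi)=1$ gives $T(f)Kx=(0,\dots,0,-K_mx)$. Hence
$$\|TKx\|\le\eta\|x\|,\qquad\eta\equiv\|K_m\|+2\mu.\tag{8}$$
Also, $T(z^{-1})$ preserves the norm of any image whose first row is zero. Therefore
$$\|Tu\|\ge\tfrac12\|u\|\quad\text{if }u_0=0.\tag{9}$$

### 4.1 Reduction to a Single Block

Let $R$ be of Level-1 type, with transform $U$. Suppose that all but $N$ singular values of $TR^{-1}$ lie in an interval $[\lambda,\Gamma\lambda]$, where $\lambda>0$ and $\Gamma\ge1$. The singular value decomposition gives subspaces $V_-$ and $V_+$, whose codimensions sum to at most $N$, such that
$$\|Tu\|\ge\lambda\|Ru\|\ \text{ on }V_-,\qquad\|Tu\|\le\Gamma\lambda\|Ru\|\ \text{ on }V_+.\tag{10}$$

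**Lemma 4** *For each $\alpha<m$ we can write $K_\alpha=Y_\alpha+E+G$, where $Y_\alpha$ is diagonalized by $U$, $\|E\|\le4\Gamma\eta$ and $\operatorname{rank}G\le N$.*

**Proof:** For $x\in\mathbb C^n$, let $Yx$ minimize $\|Ru\|$ subject to $u_0=x$. Partition $M=R^*R$ after its first block row and column. Then
$$Yx=(x,\,-M_{22}^{-1}M_{21}x).$$
Matrices with diagonal blocks are closed under products and inverses, so $U$ diagonalizes every block $Y_\alpha$ of $Y$.

The conditions $Kx\in V_-$ and $Yx\in V_+$ define a subspace of $\mathbb C^n$ of codimension at most $N$. On it, (8), (10) and minimality give
$$\|TYx\|\le\Gamma\lambda\|RYx\|\le\Gamma\lambda\|RKx\|\le\Gamma\|TKx\|\le\Gamma\eta\|x\|.$$
The first row of $(K-Y)x$ is zero. By (9),
$$\|(K-Y)x\|\le2(\Gamma+1)\eta\|x\|\le4\Gamma\eta\|x\|.$$
Let $E$ and $G$ be $K_\alpha-Y_\alpha$ composed with the orthogonal projections onto this subspace and its complement, respectively. □

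**Corollary 2** *Let $X=\pm K_\alpha-cI$, where $\alpha<m$ and $c$ is a scalar. Suppose that*
$$\|X^*x\|-\|Xx\|>8\Gamma\eta\|x\|$$
*for all nonzero $x$ in a subspace of dimension $d$. Then $N\ge d/2$.*

**Proof:** By Lemma 4, $X$ is a normal matrix plus $\pm(E+G)$. A normal matrix and its adjoint give every vector the same norm. Hence $\|X^*x\|-\|Xx\|\le2\|E\|\|x\|$ on $\ker G\cap\ker G^*$, which has codimension at most $2N$. □

### 4.2 Blocks That Are Far from Normal

Let $b(w)=\sum_{\nu\ge0}b_\nu w^\nu$ have nonnegative coefficients with sum at most $1/2$, and let $X=b(S_n)$. Extend $x\in\mathbb C^n$ by zero, and convolve it with $b$ and with the reflection of $b$. The parts that fall outside $\{0,\dots,n-1\}$ are
$$(O_+x)_i=\sum_{j=0}^{n-1}b_{i+j+1}x_{n-1-j},\qquad(O_-x)_i=\sum_{j=0}^{n-1}b_{i+j+1}x_j,\qquad i\ge0.$$
The two convolutions have equal norms, so
$$\|X^*x\|^2-\|Xx\|^2=\|O_+x\|^2-\|O_-x\|^2.$$
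Since $\|X\|\le1/2$, every unit vector for which this quantity is nonnegative satisfies
$$\|X^*x\|-\|Xx\|\ge\|O_+x\|^2-\|O_-x\|^2.\tag{11}$$

**Lemma 5** *Let $a(w)=\sum_{l\ge0}a_{2^l}w^{2^l}$ have nonnegative coefficients with sum at most $1/2$, and let $A=a(S_n)$. Let $d$ be a power of two with $2\le d\le n/2$.*

*(a) On a subspace of dimension $d/2$, we have $\|A^*x\|-\|Ax\|\ge a_d^2\|x\|$.*

*(b) If $A=Y+E+G$ with $Y$ circulant and $2\|E\|<a_d$, then $\operatorname{rank}G\ge d/4$.*

**Proof:** (a) Let $x$ be a unit vector supported in $J=[n-d,n-d/2)$. Its right shifts by $\nu\le d/2$ stay inside $\{0,\dots,n-1\}$. Its right shifts by $d,2d,4d,\dots$ lie entirely outside and have disjoint supports. Hence $\|O_+x\|^2=\sum_{\nu\ge d}a_\nu^2$.

Its left shifts by $\nu\le d$ stay inside, and the remaining ones have disjoint supports. Hence $\|O_-x\|^2\le\sum_{\nu\ge2d}a_\nu^2$. Now use (11).

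(b) The submatrix of $A$ with rows $[0,d/2)$ and columns $J$ is zero. Adding $d$ modulo $n$ to both index sets gives rows $[d,3d/2)$ and columns $[0,d/2)$. That submatrix is $a_dI$. The two corresponding submatrices of $Y$ are equal.

Thus $a_dI_{d/2}$ is the sum of a matrix of norm less than $a_d$ and a matrix of rank at most $2\operatorname{rank}G$. The latter must be nonsingular. □

For faster than exponential decay, many short shifts carry more weight than one long shift. We therefore need a bound for the powers of $A$.

**Lemma 6** *Let $\theta>1$. There is a power series $a(w)$ with positive coefficients, $\|a\|_W\le1/2$ and $\sum_{\nu\ge d}a_\nu\le e^{-d^\theta/2}$, and there are constants $C_2,C_3$, with the following property. If $p,\ell\ge1$ are integers and $n\ge C_2p\ell$, then $X=a(S_n)^p$ satisfies*
$$\|X^*x\|-\|Xx\|\ge e^{-C_3p\ell^\theta}\|x\|$$
*on a subspace of dimension at least $p\ell/2$.*

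**Proof:** For $i\ge1$, put $\rho_i=\exp((i-1)^\theta-i^\theta)$. This sequence decreases, $\rho_i\le\exp(-i^{\theta-1})$, and $\rho_1\cdots\rho_\ell=e^{-\ell^\theta}$. Define
$$a(w)=\beta\prod_{i\ge1}(1+\rho_iw),\qquad\beta^{-1}=2\prod_{i\ge1}(1+\sqrt{\rho_i}).$$
Let $b=a^p$. Then $b_\nu=\beta^p\mathsf e_\nu$, where $\mathsf e_\nu$ is the elementary symmetric function of the $\rho_i$, each listed $p$ times.

A product of at least $p\ell$ members of this list is at most $e^{-p\ell^\theta}$. It is therefore at most $e^{-p\ell^\theta/2}$ times its own square root. Summing over all such products gives
$$\sum_{\nu\ge p\ell}b_\nu\le2^{-p}e^{-p\ell^\theta/2}.\tag{12}$$
The case $p=1$ is the stated decay of $a$.

Let $d=p\ell$, and consider the Hankel matrix $\mathcal H=[b_{i+j+1}]_{i,j=0}^{d-1}$. Reversing its columns gives $\beta^p[\mathsf e_{d+i-j}]$. By the dual Jacobi–Trudi identity, $\det[\mathsf e_{d+i-j}]$ is the Schur function of the $d$-by-$d$ square partition. This function has nonnegative coefficients and contains the monomial $(y_1\cdots y_d)^d$ in its first $d$ variables; see Macdonald [7, Chapter I, §§3 and 5]. Applying this to finite initial parts of our list and passing to the limit, we get
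$$|\det\mathcal H|\ge\delta^d,\qquad\delta=\beta^pe^{-p\ell^\theta}.$$

All singular values of $\mathcal H$ are at most one, so at least $d/2$ of them are at least $\delta^2$. Put $C'=2+2\log(1/\beta)$. There is then a subspace of dimension at least $d/2$, supported on the last $d$ coordinates, on which
$$\|O_+x\|\ge\delta^2\|x\|\ge e^{-C'p\ell^\theta}\|x\|.$$

Choose an integer $Q$ with $Q^\theta\ge2C'$, and put $C_2=Q+1$. For these vectors, $O_-x$ involves only the $b_\nu$ with $\nu>n-d\ge pQ\ell$. By (12), with $Q\ell$ in place of $\ell$,
$$\|O_-x\|\le\tfrac12e^{-C'p\ell^\theta}\|x\|.$$
Now (11) gives the result with $C_3=2C'+1$. □

### 4.3 A Fixed Nonvanishing Generating Function

The following example has no regularization and satisfies the hypotheses of the Level-2 theorem of [3]. We write $\kappa$ for the condition number.

**Theorem 2** *There is a function $f$ with $\|f\|_W\le3/2$ and $|f|\ge1/2$ such that $T=T(f)$ has the following properties for all $m\ge2$ and $n\ge4$.*

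1. *Both $T$ and its Level-1 preconditioner from [3] are nonsingular, with condition numbers at most $100m^2$.*
2. *Every $R$ of Level-1 type has $\kappa(TR^{-1})\ge m^2/100$.*
3. *Let $\Gamma\ge1$ and $m\ge100\sqrt\Gamma(\log_2n)^2$. For every $R$ of Level-1 type and every $\lambda>0$, more than $n/16$ singular values of $TR^{-1}$ lie outside $[\lambda,\Gamma\lambda]$.*

**Proof:** Take
$$v(z)=\sum_{\alpha\ge0}v_\alpha z^\alpha=1+\sum_{\alpha\ge1}\frac{z^\alpha}{10\alpha^2},\qquad a(w)=\sum_{l\ge0}\frac{w^{2^l}}{80(l+1)^2},\qquad\phi=\frac{1-a(w)z}{v(z)}.$$
We have $\|1/v-1\|_W\le1/5$ and $\|a\|_W\le1/40$, so (7) holds. With $A=a(S_n)$,
$$K_1=A+v_1I,\qquad K_m=\sum_{j=0}^mv_{m-j}A^j.$$
Since $v_{m-j}\le10^jv_m$, it follows that $\|K_m-v_mI\|\le v_m/3$. Thus
$$\sigma_{\min}(K_m)\ge\frac1{15m^2},\qquad\eta=\|K_m\|\le\frac2{15m^2}.$$

For part 1, let $\mathcal L$ be the block lower triangular Toeplitz matrix with first block column $I,\phi_1(S_n),\dots,\phi_m(S_n)$. Its inverse has norm at most two and first block column $K_0,\dots,K_m$. Moreover,
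$$(u,0)=\mathcal L^{-1}(u_0,Tu).$$
The last block row of this identity gives $\|K_mu_0\|\le2\|Tu\|$. Hence
$$\|u\|\le2(\|u_0\|+\|Tu\|)\le62m^2\|Tu\|.$$
Since $\|T\|\le3/2$, we get $\kappa(T)\le100m^2$.

Each block of $T$ is a linear combination of $I$ and $A$. The approximation in [3] therefore just replaces $A$ by its T. Chan circulant, whose norm is also at most $1/40$. The same estimates apply to the resulting matrix, and it has the same singular values as the preconditioner.

For part 2, the last coordinate vector $x$ satisfies $Ax=0$ and $\|A^*x\|\ge1/80$. Apply Corollary 2 to $X=A=K_1-v_1I$, with $N=0$ and $\Gamma=\kappa(TR^{-1})$. It forces $8\Gamma\eta\ge1/80$, and so $\Gamma\ge m^2/100$.

For part 3, let $d$ be the largest power of two not exceeding $n/2$. Then
$$a_d^2\ge\frac1{6400(\log_2n)^4}>\frac{16\Gamma}{15m^2}\ge8\Gamma\eta.$$
Lemma 5(a) and Corollary 2 give $N\ge d/4>n/16$. □

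For example, take $m$ to be a sufficiently large multiple of $\log^2n$. Then $\kappa(T)=O(\log^4n)$, and an $O(m)$ bound would allow only $O(\log^2n)$ outliers. Every preconditioner of Level-1 type leaves more than $n/16$.

## 5 Regularized Least Squares

We now show that Theorem 1 is sharp in $m$, $n$ and $\sigma$ simultaneously. Consider the blur
$$f(z,w)=z^{-1}+a(w)z,\tag{13}$$
where $a$ is a power series with nonnegative coefficients, $a_1>0$ and $\|a\|_W\le1/2$. It superimposes a shifted image and a weaker, smeared copy. With $A=a(S_n)$ and $u_{-1}=u_m=0$,
$$(T(f)u)_\alpha=u_{\alpha+1}+Au_{\alpha-1}.$$

Throughout this section, $m=2p+1\ge3$, $n\ge2$ and $0<\mu\le1/2$. For (13) we have $K_{2j}=(-A)^j$, and $K_\alpha=0$ for odd $\alpha$. In particular $K_m=0$, so
$$\sigma_{\min}(T)=\mu,\qquad\eta=2\mu.$$
We first account for the term $m$ in (2).

**Lemma 7** *For the blur (13) there is an $\epsilon_0\in(0,1/3]$, depending only on $a$, such that for $\epsilon\le\epsilon_0$ every preconditioner of Level-1 type leaves at least $m/14$ outliers.*

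**Proof:** Testing $A$ and $A^*$ on the last coordinate vector shows that the distance from $A$ to any normal matrix is at least
$$c_0=\tfrac12\Big(\sqrt{a_0^2+a_1^2}-a_0\Big)>0.$$
Let $W$ range over the matrices diagonalized by $U$ with eigenvalues $\pm1$. The average of $W^*AW$ is diagonalized by $U$, and so is normal. Hence some such $W$ satisfies $\|W^*AW-A\|\ge c_0$. Put
$$\mathcal W=I\otimes W,\qquad\Delta=\mathcal W^*T^*T\mathcal W-T^*T.$$

Let $N$ be the number of outliers, and let $\Gamma=(1+\epsilon)/(1-\epsilon)$. Since $\mathcal W$ commutes with $R^*R$, we have $\|R\mathcal Wu\|=\|Ru\|$. If $u\in V_-$ and $\mathcal Wu\in V_+$, then (10) and $\|T\|^2\le3$ give
$$u^*\Delta u\le3(\Gamma^2-1)\|u\|^2.$$
Exchanging $u$ and $\mathcal Wu$ gives the same bound for $-\Delta$ on another subspace of codimension at most $N$. Choose $\epsilon_0$ so that $3(\Gamma^2-1)<c_0$. Then $\Delta$ has at most $2N$ eigenvalues of modulus at least $c_0$.

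On the other hand, $\Delta$ has block half-bandwidth two, and each block $(\alpha+2,\alpha)$ equals $W^*AW-A$. Take the pairs of block indices $\{5j,5j+2\}$ with $5j+2<m$. There are at least $m/7$ pairs. The principal submatrix on their union is a direct sum with one summand for each pair, and every summand has norm at least $c_0$. By interlacing, $2N\ge m/7$. □

**Theorem 3** *In each class $\mathcal P_s$ or $\mathcal E_\theta$ there is a fixed blur (13), with constants $c,\epsilon_0>0$, for which the following holds. Let $m\ge3$ be odd, $n\ge2$, $0<\mu\le1/2$ and $\epsilon\le\epsilon_0$, and evaluate $\Lambda$ at $\sigma=\mu$. Then every circulant-block preconditioner leaves at least*
$$c\,\big(m+\min\{n,\Lambda\}\big)$$
*outliers. In the classes $\mathcal E_\theta$, the same holds for every preconditioner of Level-1 type.*

**Proof:** Take $\epsilon_0$ from Lemma 7. We may then use $\Gamma=2$ in §4.1, so that $8\Gamma\eta=32\mu$. Below, $c'>0$ is a sufficiently small constant depending only on $a$. By Lemma 7, it suffices to show that either $N$ or $m$ is at least a constant multiple of $\min\{n,\Lambda\}$.

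*Class $\mathcal P_s$.* Use the series of Lemma 5 with $a_{2^l}=\beta2^{-ls}$, where $\beta$ makes $\|a\|_W=1/2$. If $c'\min\{n,\Lambda\}<2$, there is nothing to prove. Otherwise, let $d$ be the largest power of two not exceeding $c'\min\{n,\Lambda\}$. Then $2\le d\le n/2$ and
$$a_d\ge\beta(c')^{-s}\mu>32\mu.$$
Apply Lemma 4 to $K_2=-A$. Lemma 5(b) then gives $N\ge d/4$.

*Class $\mathcal E_\theta$, $\theta\le1$.* Use $a_{2^l}=\beta\exp(-2^{l\theta})$, normalized in the same way, and choose $d$ as before. The inequalities $2\le d\le c'L^{1/\theta}$ imply $L\ge(2/c')^\theta$. Thus, for small $c'$,
$$a_d^2\ge\beta^2e^{-2(c')^\theta L}>32e^{-L}=32\mu.$$
Lemma 5(a) and Corollary 2 give $N\ge d/4$.

*Class $\mathcal E_\theta$, $\theta>1$.* Use the series of Lemma 6, and put
$$\ell=\big\lfloor c'\min\{n/p,\ (L/p)^{1/\theta}\}\big\rfloor .$$
If $\ell=0$, then $\min\{n,\Lambda\}=O(m)$. Otherwise $L\ge(c')^{-\theta}$. For small $c'$ we then have $n\ge C_2p\ell$ and
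$$e^{-C_3p\ell^\theta}\ge e^{-C_3(c')^\theta L}>32\mu.$$
Apply Lemma 6 and Corollary 2 to $A^p=\pm K_{m-1}$. Since $p\ge m/3$,
$$N\ge\frac{p\ell}4\ge\frac{c'}{24}\min\{n,\Lambda\}.\qquad\square$$

The choice of circulant in §2 matters. With T. Chan's circulant, the bound (2) fails even for a blur supported on two pixels.

**Theorem 4** *Let $f=z^{-1}+wz/2$, with $m\ge3$ odd, $n\ge2$ and $\mu>0$. Let $R$ be the Level-1 preconditioner of [3] for (1). Then $TR^{-1}$ has at least $n$ singular values that are at most $4n\mu$, and at least $n$ that are at least $1/(4n\mu)$.*

**Proof:** Here $A=S_n/2$, and its T. Chan circulant is $A'=(1-1/n)Z/2$. Since $S_n=Z\operatorname{diag}(1,\dots,1,0)$,
$$\|(A-A')x\|\ge\frac{\|x\|}{2n}\qquad\text{for all }x.$$
Let $T'$ be $T$ with $A$ replaced by $A'$, so that $\|Ru\|=\|T'u\|$.

For $u=Kx$ we have $\|Tu\|\le2\mu\|x\|$, while the block of $T'u$ with index one is $(A'-A)x$. Thus $\|Tu\|\le4n\mu\|Ru\|$ on a subspace of dimension $n$. Exchanging $A$ and $A'$ gives a subspace of dimension $n$ on which $\|Ru\|\le4n\mu\|Tu\|$. The Courant–Fischer theorem completes the proof. □

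For $\mu\le1/(8n)$ and $\epsilon\le1/2$, this gives at least $2n$ outliers. On the same problem, the preconditioner (3) leaves $O(m)$ outliers, uniformly in $\mu$.

## 6 Final Comments

The growth conditions in cases 2 and 3 of Corollary 1 cannot be relaxed. By Theorem 3, if $m$ is odd and both $n/m$ and $\Lambda/m$ tend to infinity, no circulant-block preconditioner keeps the $O(m)$ bound for small $\epsilon$ on the blurs constructed there.

Three limitations should be noted. First, our results count singular values. They are not lower bounds on the number of conjugate gradient steps, since outliers may themselves form clusters. Second, the constants in Theorem 1 may be large if the generating functions come close to a common zero. The ill-conditioning measured here by $\sigma$ arises from the edges of the image. Third, in the class $\mathcal P_s$ we have proved sharpness only for the Fourier transform. For an arbitrary unitary transform, using Lemma 5(a) in place of Lemma 5(b) gives the lower bound of Theorem 3 with $\mu^{-1/(2s)}$ in place of $\mu^{-1/s}$.
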